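# A Short Proof of a Corrected Limit Law for a SAA Estimator in a Two Stage Problem with Quadratic Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Zhang and Duan stated a limit law for the optimal value obtained by replacing all coefficients of a convex quadratic recourse problem by their sample means. That statement is false as printed: its centering, its multiplier set and its variance each need a correction. We give counterexamples and a short self-contained proof of the corrected law. We assume a compact convex first stage set, a continuous convex first stage cost, and an i.i.d. sample with finite second moments. At the mean data we need one strictly feasible point and one second stage problem with a nonempty bounded solution set. The corrected law is a case of known results; the contribution is the proof. It compares the perturbed optimal value with a test level, and needs no minimax theorem, no solutions of perturbed problems and no limit theorem in a function space.

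**Key words:** quadratic recourse, sample average approximation, marginal value formula, Lagrange multiplier, limit distribution.

## 1 Introduction

We study the two stage model

$$
\min_{x\in X}\ g(x)+\mathbb E\,\theta(x,\xi),\qquad
\theta(x,\xi)=\inf_{y\in\mathbb R^m}\Big\{\tilde c^Ty+\tfrac12y^T\tilde Gy:\ \tilde Ay+\tilde Bx\ge\tilde b\Big\},
\tag{1.1}
$$

where $X\subset\mathbb R^n$, there are $l$ constraints, and $\xi=(\tilde c,\tilde G,\tilde A,\tilde B,\tilde b)$ is random with $\tilde G$ symmetric positive semidefinite. Write $\bar p=\mathbb E\xi$, let $\hat\xi_N$ be the mean of an i.i.d. sample of size $N$, and put

$$
v(p)=\inf_{x\in X}\{g(x)+\theta(x,p)\},\qquad \hat\nu_N=v(\hat\xi_N).
\tag{1.2}
$$

This sample average approximation (SAA) averages the data, not the recourse costs.

Zhang, Zhang, Zhang and Duan (2016) [12, Theorem 4.2] assert that $\sqrt N(\hat\nu_N-\nu^*)$ converges in distribution to an inf-sup of a Gaussian field, where $\nu^*$ is the value of (1.1). Their argument rests on semicontinuity theorems for the recourse problem and its restricted Wolfe dual, a Lipschitz estimate, a minimax differentiation theorem and a delta theorem. Their assertion cannot be proved as printed, and three changes are needed.

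1. The centering must be $v(\bar p)$, which in general differs from $\nu^*$. The first stage solutions must likewise be those for the mean data.
2. The supremum must run over the multipliers of the problem in $(x,y)$ jointly. The second stage multipliers can form a larger set.
3. The variance must include the covariances between different rows of a random matrix.

Section 4 shows by examples that each change is necessary.

Derivatives of optimal values go back to Mills (1956) [8] and Williams (1963) [11] for linear programs, and to Danskin (1967) [3] for max-min problems. Gol'shtein (1972) [5] obtained the min-max formula for convex programs; see also [2, Theorem 4.24]. Shapiro (1991) [9] derived limit laws from such formulas by the delta method. The corrected law is a case of that theory, in particular of Shapiro, Dentcheva and Ruszczyński [10, Theorem 5.11]. Meitz and Shapiro (2025) [7] treat minimax problems, and their Example 2.1 exhibits the obstruction behind item 2.

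The shortest earlier route known to us is that of [10]. It restricts the Lagrangian to compact sets and checks that perturbed values are unaffected. It then differentiates the saddle value by following perturbed saddle points, and applies a functional central limit theorem and a delta theorem.

Our proof instead asks whether the perturbed value is below a given test level. If it is, some feasible point shows this. If it is not, a separating hyperplane shows this. Either certificate has a cluster point, and one inequality bounds the derivative. No truncation or saddle point existence theorem is needed. The Hadamard form of the derivative comes out directly, without a Lipschitz estimate. The only outside tools are finite dimensional separation, the multivariate central limit theorem and Skorokhod's representation.

The ingredients are classical. Lemma 2.1 is Slater's multiplier theorem, and the recession argument in Lemma 2.2 also appears in [12, Lemma 2.2]. The two Lagrangian comparisons in Section 3 are of Danskin–Gol'shtein type, and the use of Skorokhod's theorem is the usual proof of the delta method. We claim only their shorter arrangement.

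Section 2 contains two lemmas, Section 3 computes the derivative of $v$, and Section 4 proves the limit law and compares it with [12]. The complete proof consists of Lemmas 2.1 and 2.2 and Theorems 3.1 and 4.1.

## 2 Boundedness of feasible points and multipliers

We treat both stages as one convex program in $z=(x,y)\in D:=X\times\mathbb R^m$. For data $p=(c',G',A',B',b')$ with $G'$ symmetric, define

$$
F_p(z)=g(x)+c'^Ty+\tfrac12y^TG'y,\qquad H_p(z)=b'-A'y-B'x,
$$

$$
\ell_p(z,\lambda)=c'^Ty+\tfrac12y^TG'y+\lambda^TH_p(z),\qquad
L_p(z,\lambda)=F_p(z)+\lambda^TH_p(z).
$$

Then $v(p)=\inf\{F_p(z):z\in D,\ H_p(z)\le0\}\in[-\infty,\infty]$. Since $L_p=g+\ell_p$ and $\ell_p$ is linear in $p$,

$$
L_{p+th}=L_p+t\,\ell_h .
\tag{2.1}
$$

Let $\mathcal P$ be the closed convex cone of data with $G'$ positive semidefinite. Fix $\bar p=(c,G,A,B,b)\in\mathcal P$, put $\bar v=v(\bar p)$, and let $Y(x)$ be the second stage solution set at $(x,\bar p)$. Vector inequalities are componentwise.

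**Assumption 2.1.** *The set $X$ is nonempty, compact and convex, and $g$ is continuous and convex on $X$.*

**Assumption 2.2.** *For some $x_0\in X$, the set $Y(x_0)$ is nonempty and bounded.*

**Assumption 2.3.** *Some $z^\circ\in D$ satisfies $H_{\bar p}(z^\circ)<0$.*

These follow from the standing assumptions of [12], which require a finite value, a compact solution set and strict feasibility at every $x\in X$. (A finite value of a quadratic program is attained [4].)

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $p\in\mathcal P$ satisfy $H_p(z^\circ)<0$ for some $z^\circ\in D$. For every real $a\le v(p)$ there is $\lambda\ge0$ with $L_p(\cdot,\lambda)\ge a$ on $D$.*

**Proof.** The nonempty convex set

$$
C=\{(s,u)\in\mathbb R\times\mathbb R^l:\ s>F_p(z)-a,\ u>H_p(z)\text{ for some }z\in D\}
$$

does not contain $0$. Hence some $(\mu,\lambda)\ne0$ satisfies $\mu s+\lambda^Tu\ge0$ on $C$. Increasing a coordinate keeps a point in $C$, so $(\mu,\lambda)\ge0$. Passing to the closure gives $\mu(F_p-a)+\lambda^TH_p\ge0$ on $D$. If $\mu=0$, evaluation at $z^\circ$ would force $\lambda=0$. So $\mu>0$, and we divide by it. □

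**Lemma 2.2.** *Let Assumptions 2.1–2.3 hold, let $p_k\to\bar p$ in $\mathcal P$, and let $(a_k)$ be a bounded real sequence.*

*(a) If $z_k\in D$, $H_{p_k}(z_k)\le0$ and $F_{p_k}(z_k)\le a_k$, then $(z_k)$ is bounded.*

*(b) If $\lambda_k\ge0$ and $L_{p_k}(\cdot,\lambda_k)\ge a_k$ on $D$, then $(\lambda_k)$ is bounded.*

**Proof.** (a) Write $z_k=(x_k,y_k)$. Both $x_k$ and $g(x_k)$ are bounded. Suppose that along a subsequence $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to d\neq 0$.

Dividing the constraints by $\|y_k\|$ gives $Ad\ge0$. Dropping the nonnegative quadratic term from the cost bound and dividing by $\|y_k\|$ gives $c^Td\le0$. Dividing the full cost bound by $\|y_k\|^2$ gives $d^TGd\le0$, so $Gd=0$. Therefore $Y(x_0)+sd\subset Y(x_0)$ for all $s\ge0$, contrary to Assumption 2.2.

(b) For some $\varepsilon>0$ and all large $k$, every component of $H_{p_k}(z^\circ)$ is at most $-\varepsilon$. Evaluation at $z^\circ$ gives $\varepsilon\|\lambda_k\|_1\le F_{p_k}(z^\circ)-a_k$. □

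Define the solution set and the multiplier set

$$
S=\{z\in D:\ H_{\bar p}(z)\le0,\ F_{\bar p}(z)=\bar v\},\qquad
\Lambda=\{\lambda\ge0:\ L_{\bar p}(\cdot,\lambda)\ge\bar v\text{ on }D\}.
$$

By Lemma 2.2(a) with $p_k\equiv\bar p$, the feasible points with cost at most $F_{\bar p}(z^\circ)$ form a nonempty compact set. So $\bar v$ is finite and $S$ is nonempty and compact. The closed set $\Lambda$ is nonempty by Lemma 2.1 and bounded by Lemma 2.2(b).

If $S^*$ denotes the set of minimizers of $g+\theta(\cdot,\bar p)$ on $X$, then $S=\{(x,y):x\in S^*,\ y\in Y(x)\}$.

## 3 Directional derivative of the optimal value

Since $S$ and $\Lambda$ are nonempty and compact, the function

$$
\Psi(h)=\min_{z\in S}\ \max_{\lambda\in\Lambda}\ \ell_h(z,\lambda)
$$

is finite and continuous.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. If $t_k\downarrow0$, $h_k\to h$ and $p_k:=\bar p+t_kh_k\in\mathcal P$, then*

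$$
\frac{v(p_k)-\bar v}{t_k}\longrightarrow\Psi(h).
\tag{3.1}
$$

**Proof.** Fix $r\in\mathbb R$ and consider the test level $a_k=\bar v+t_kr$.

*Case 1: $v(p_k)<a_k$ for infinitely many $k$.* For these $k$, choose $z_k\in D$ with $H_{p_k}(z_k)\le0$ and $F_{p_k}(z_k)<a_k$. By Lemma 2.2(a), a subsequence converges to some $z^*$, and $z^*\in S$ by continuity. For every $\lambda\in\Lambda$, identity (2.1) gives

$$
\bar v+t_k\ell_{h_k}(z_k,\lambda)\ \le\ L_{p_k}(z_k,\lambda)\ \le\ F_{p_k}(z_k)\ <\ \bar v+t_kr .
$$

Thus $\ell_h(z^*,\lambda)\le r$ for every $\lambda\in\Lambda$, and so $\Psi(h)\le r$.

*Case 2: $v(p_k)\ge a_k$ for infinitely many $k$.* For large such $k$ we have $H_{p_k}(z^\circ)<0$, so Lemma 2.1 gives $\lambda_k\ge0$ with $L_{p_k}(\cdot,\lambda_k)\ge a_k$. By Lemma 2.2(b), a subsequence converges to some $\lambda^*$, and $\lambda^*\in\Lambda$ by continuity. For every $z\in S$ we have $L_{\bar p}(z,\lambda_k)\le\bar v$, so (2.1) gives

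$$
\bar v+t_kr\ \le\ L_{p_k}(z,\lambda_k)\ \le\ \bar v+t_k\ell_{h_k}(z,\lambda_k).
$$

Thus $\ell_h(z,\lambda^*)\ge r$ for every $z\in S$, and so $\Psi(h)\ge r$.

If $r<\Psi(h)$, Case 1 is impossible, and the quotient in (3.1) is eventually at least $r$. If $r>\Psi(h)$, Case 2 is impossible, and the quotient is eventually less than $r$. This proves (3.1). □

**Remark 3.1.** Theorem 3.1 contains the derivative formula for $\theta$ in [12, Theorem 3.1]. Let

$$
\Lambda(x)=\{\lambda\ge0:\ \ell_{\bar p}((x,y),\lambda)\ge\theta(x,\bar p)\text{ for all }y\}
$$

be the second stage multiplier set. Suppose that the second stage at $x$ is strictly feasible and that $Y(x)$ is nonempty and bounded. Apply Theorem 3.1 with $X=\{x\}$ and $g=0$.

Moving $x$ to $x+t_k\delta_k$, with $\delta_k\to\delta$, amounts to subtracting $B_k\delta_k$ from the last component of $h_k$. Here $B_k\to B$ is the corresponding block of $p_k$. Hence the Hadamard directional derivative of $\theta$ in the direction $(\delta,h)$, for data staying in $\mathcal P$, is

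$$
\min_{y\in Y(x)}\ \max_{\lambda\in\Lambda(x)}\ \{\ell_h((x,y),\lambda)-\lambda^TB\delta\}.
$$

The set $\Lambda(x)$ is the dual solution set used in [12]. Indeed, $\inf_y\ell_{\bar p}((x,y),\lambda)$ is finite exactly when $Gy=A^T\lambda-c$ is solvable. A solution $y$ can then be taken in the range of $G$, and the infimum equals the Wolfe objective $\lambda^T(b-Bx)-\frac12y^TGy$.

## 4 Limit distribution of the estimator

**Assumption 4.1.** *The sample $\xi^1,\xi^2,\dots$ consists of i.i.d. copies of $\xi\in\mathcal P$, with $\mathbb E\xi=\bar p$ and $\mathbb E\|\xi\|^2<\infty$.*

This is weaker than [12, Assumption 4.1]. That assumption requires independence between the five blocks of $\xi$, and a $\sqrt N$ central limit theorem for every row. For i.i.d. real variables, such a limit theorem forces a finite second moment [6, Section 10.1].

Let $Z$ be a centered Gaussian vector with the covariance of $\xi$, and define the Gaussian field

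$$
V(x,y,\lambda)=\ell_Z((x,y),\lambda).
$$

The estimator $\hat\nu_N$ takes values in $[-\infty,\infty]$. It is measurable, because $\{p\in\mathcal P:v(p)<a\}$ is a projection of a $\sigma$-compact set.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 4.1 hold. Then*

$$
\sqrt N(\hat\nu_N-\bar v)\ \xrightarrow{d}\ W:=\min_{x\in S^*}\ \min_{y\in Y(x)}\ \max_{\lambda\in\Lambda}V(x,y,\lambda).
\tag{4.1}
$$

*Each $V(x,y,\lambda)$ is centered normal with variance*

$$
\sigma^2(x,y,\lambda)=\operatorname{Var}\Big[\tilde c^Ty+\tfrac12y^T\tilde Gy+\lambda^T(\tilde b-\tilde Ay-\tilde Bx)\Big].
\tag{4.2}
$$

*In particular, if $S=\{(\bar x,\bar y)\}$ and $\Lambda=\{\bar\lambda\}$, the limit is $\mathcal N(0,\sigma^2(\bar x,\bar y,\bar\lambda))$.*

**Proof.** By the central limit theorem, $Z_N:=\sqrt N(\hat\xi_N-\bar p)\xrightarrow{d}Z$. Skorokhod's theorem [1, Theorem 6.7] says that Euclidean random vectors converging in distribution have copies, on one probability space, that converge almost surely. Take such copies $Z_N'\to Z'$.

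Almost surely $\bar p+N^{-1/2}Z_N'\in\mathcal P$ for all $N$. Theorem 3.1, applied to each sample path, gives

$$
\sqrt N\big(v(\bar p+N^{-1/2}Z_N')-\bar v\big)\longrightarrow\Psi(Z')\quad\text{almost surely}.
$$

The left side has the law of $\sqrt N(\hat\nu_N-\bar v)$, and the right side has the law of $W$. Formula (4.2) holds because $\ell_p$ is linear in $p$. □

The rest of this section compares Theorem 4.1 with the printed statement. Since $\hat\nu_N\to\bar v$ in probability, no constant centering other than $\bar v$ gives a finite limit.

Suppose that $\tilde c$, $\tilde b$ and the individual rows of $\tilde G,\tilde A,\tilde B$ are pairwise uncorrelated. Denote their covariance matrices by $\Sigma^c,\Sigma^b,\Sigma_i^G,\Sigma_i^A,\Sigma_i^B$. Expanding (4.2) gives

$$
y^T\Sigma^cy+\frac14\sum_{i=1}^my_i^2\,y^T\Sigma_i^Gy+\lambda^T\Sigma^b\lambda+\sum_{i=1}^l\lambda_i^2\big(y^T\Sigma_i^Ay+x^T\Sigma_i^Bx\big),
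\tag{4.3}
$$

which is [12, (4.4)]. Independence of the five blocks alone does not make the rows uncorrelated.

Once the centering and the field are corrected, the limit proposed in [12, (4.3)] reads

$$
W'=\inf_{x\in S^*}\ \inf_{y\in Y(x)}\ \sup_{\lambda\in\Lambda(x)}V(x,y,\lambda).
$$

**Corollary 4.1.** *Let the assumptions of Theorem 4.1 hold, and let the second stage for $\bar p$ be strictly feasible at every $x\in S^*$. For each $x\in S^*$,*

$$
\Lambda=\{\lambda\in\Lambda(x):\ x\text{ minimizes }x'\mapsto g(x')-\lambda^TBx'\text{ on }X\}.
\tag{4.4}
$$

*Moreover, $\sqrt N(\hat\nu_N-\bar v)\xrightarrow{d}W'$ if and only if $W'=W$ almost surely. This holds if each $\Lambda(x)$, $x\in S^*$, is a singleton, or if $X$ is a singleton, or if $B=0$.*

**Proof.** For $x\in S^*$ and $\lambda\ge0$,

$$
\inf_{z\in D}L_{\bar p}(z,\lambda)\ \le\ \inf_yL_{\bar p}((x,y),\lambda)\ \le\ g(x)+\theta(x,\bar p)=\bar v .
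$$

So $\lambda\in\Lambda$ exactly when both inequalities are equalities. Equality in the second means $\lambda\in\Lambda(x)$. The Lagrangian is the sum of $g(x)-\lambda^TBx$ and a function of $y$. Given equality in the second, equality in the first is therefore the minimization condition in (4.4).

Each $\Lambda(x)$ is compact, by the argument of Lemma 2.2(b). Thus $W'$ is an infimum of continuous functions of $Z$, and is measurable. By (4.4), $W\le W'$. If the two have the same law, then $\mathbb E[\arctan W'-\arctan W]=0$, so they agree almost surely. The converse is immediate from Theorem 4.1.

In each of the three listed cases, (4.4) and $\Lambda\ne\emptyset$ give $\Lambda(x)=\Lambda$ for all $x\in S^*$. □

In particular, the normal limit [12, (4.5)] holds under the uniqueness hypotheses stated there, with centering $\bar v$ and variance (4.2). The next two examples satisfy all the assumptions of [12].

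**Example 4.1 (centering and variance).** Take $X=\{0\}$, $g=0$, the single constraint $0^Ty+0x\ge-1$, and

$$
\tilde c=\begin{pmatrix}-1\\-1\end{pmatrix},\qquad
\tilde G=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix},\qquad
\mathbb P(\epsilon=\tfrac12)=\mathbb P(\epsilon=-\tfrac12)=\tfrac12 .
$$

Then $\theta=-1/(1+\epsilon)$, so $\nu^*=-4/3$ and $\bar v=-1$. With $\hat\epsilon_N$ the sample mean, $\hat\nu_N=-1/(1+\hat\epsilon_N)\to-1$. Hence $\sqrt N(\hat\nu_N-\nu^*)\to+\infty$ almost surely.

With the correct centering,

$$
\sqrt N(\hat\nu_N-\bar v)=\frac{\sqrt N\hat\epsilon_N}{1+\hat\epsilon_N}\xrightarrow{d}\mathcal N(0,\tfrac14).
$$

Here $\bar y=(1,1)^T$ and $\bar\lambda=0$. Formula (4.2) gives $1/4$, whereas the printed formula (4.3) gives $1/8$.

**Example 4.2 (multiplier set).** This is a random version of [7, Example 2.1]. Take $X=[-1,1]$, $g=0$, independent symmetric signs $\tilde b_1,\tilde b_2$, and

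$$
\theta(x,\xi)=\min\{y:\ y-x\ge\tilde b_1,\ y+x\ge\tilde b_2\}=\max\{\tilde b_1+x,\ \tilde b_2-x\}.
$$

With sample means $\hat b_1,\hat b_2$, the minimizer is $x=(\hat b_2-\hat b_1)/2\in X$. Thus $\hat\nu_N=(\hat b_1+\hat b_2)/2$ and $\bar v=0$. The limit is $(Z_1+Z_2)/2$, with $Z_1,Z_2$ independent standard normal variables.

This agrees with (4.1), because $S=\{(0,0)\}$ and $\Lambda=\{(\frac12,\frac12)\}$. However, $\Lambda(0)=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$, so $W'=\max\{Z_1,Z_2\}$, which has positive mean.

The example also locates the gap in [12]. The derivative of $\theta(x,\cdot)$ in a direction $(h_1,h_2)$ of the right-hand side is $h_1$ for $x>0$ and $h_2$ for $x<0$. When $h_1\ne h_2$, the continuous difference quotients cannot converge uniformly in $x$. The delta theorem therefore does not apply in $C(X)$.

## 5 Conclusion

Under Assumptions 2.1–2.3 and 4.1, the estimator (1.2) obeys the limit law (4.1). These assumptions are weaker than those of [12], and include no independence between the coefficients. The proof needs one separation argument, two boundedness estimates and a comparison with a test level, followed by the central limit theorem. The printed theorem of [12] is false in general, and the three corrections made here cannot be dropped. In particular, $\hat\nu_N$ estimates the value of the problem with mean data. It is consistent for the two stage problem (1.1) only when the two values coincide.
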